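# The VC Dimension of Deep Networks with Heaviside and Linear Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that combine Heaviside and linear units are the classical model in which depth increases the VC dimension. For $W$ weights and $L$ layers, the best known upper bound is of order $\min\{WL\ln W,\,W^2\}$, while bit extraction yields order $WL\ln(W/L)$. These differ for deep and narrow networks. We close the gap by showing that the largest possible VC dimension is $\Theta(WL\ln(W/L))$, with arbitrary skip connections allowed. The proof records the internal computation on a random subsample and shows that this leaves few candidate computations for most other inputs. A bihomogeneous Bézout count removes the dependence on the degree of the network in its weights. We also determine the logarithmic factors in the VC dimension of layered Heaviside networks with skip connections or few linear units, and the optimal approximation rate for Hölder functions. The same upper bound holds for ReLU networks whose paths contain few trainable weights. The case of fully trainable ReLU networks remains open.

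**Keywords:** VC Dimension, Heaviside Networks, Depth, Bit Extraction, Approximation Theory

## 1 Introduction

Threshold activations appear both in the earliest models of neural computation and in modern quantized architectures. A network made only of such units passes finitely many bits from one layer to the next, and its VC dimension is $O(W\ln W)$ at any depth (Baum and Haussler, 1989). Linear units change this. They carry real numbers through the network, so that successive layers can read successive digits of the same weight. The VC dimension can then be quadratic in $W$ (Koiran and Sontag, 1997).

The VC dimension determines the distribution-free sample complexity of classification (Anthony and Bartlett, 1999) and limits the achievable approximation rates (Yarotsky, 2017). It is therefore natural to ask how many bits each layer adds to the capacity of a weight. The bounds of Bartlett et al. (2019) for piecewise linear networks place this number between $\ln(W/L)$ and $\ln W$, up to constants. They do not decide whether it is governed by the size of one layer or by the size of the whole network. We show that for Heaviside and linear units it is the size of one layer.

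### 1.1 Contributions

The following is an informal version of Theorem 4.

**Theorem 1 (Informal).** *The largest VC dimension of a network of Heaviside and linear units with $W$ weights and $L$ layers is $\Theta(WL\ln(W/L))$, whenever $L$ and $W/L$ exceed an absolute constant.*

For example, with $\ln W$ weights per layer, the earlier bounds give $O(WL\ln W)$, whereas the true order is $WL\ln\ln W$.

The main contribution is the upper bound. The standard proof counts the outputs of each layer on all points of a shattered set. In every layer it pays for both the number of points and the degree of the network in its weights, and either payment alone produces the factor $\ln W$. We remove the first by counting layer by layer only on a subsample (Theorem 7). We remove the second by using that all inputs share the same linear subnetwork (Lemma 6).

We obtain three further results.

- For ReLU networks with $U$ units and at most $D$ trainable weights on each path, the VC dimension is $O(WL\ln(eDU/L))$ (Corollary 9).
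- For layered Heaviside networks of depth $L$ and width $p$, it is $\Theta(Lp^2\ln(Lp))$ with skip connections and $\Theta((L^2ps+Lp^2)\ln p)$ with $1\le s\le p^{0.99}$ linear units per layer, under the size conditions of Theorem 12.
- For $\beta$-Hölder functions on $[0,1]^d$ with $\beta\le1$, the optimal uniform error is of order $(WL\ln(W/L))^{-\beta/d}$ (Theorem 13).

### 1.2 Related work

Two methods are known for bounding the VC dimension of these networks. Goldberg and Jerrum (1995) count the signs of all polynomials that could occur on any branch of the computation, which leads to $O(WU)$ for $U$ nonlinear units. Bartlett et al. (1998, 2019) refine a partition of the parameter space one layer at a time, which leads to $O(WL\ln W)$. We apply the second method to a subsample and the first to the few branches that remain plausible afterwards.

Two ideas in this combination come from elsewhere. Controlling all constraints through a random sample is standard in computational geometry (Haussler and Welzl, 1987; Clarkson and Shor, 1989). Describing a sequence by the positions at which a fixed predictor errs is used in online learning (Ben-David et al., 2009). Our count of sign patterns follows the critical point method of Milnor (1964) and Warren (1968), with a multihomogeneous Bézout theorem in place of the usual one.

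The lower bounds rest on known devices. Bit extraction was developed by Koiran and Sontag (1997) and Bartlett et al. (1998), and Bartlett et al. (2019) extract several bits per layer with ReLU units. Lemma 8 adapts their construction. Maass (1994) proves that shallow threshold networks can have VC dimension of order $W\ln W$. Lemma 11 spreads his device of storing permutations over many layers.

Kong et al. (2025) study deep Heaviside networks with skip connections or linear neurons. When depth and width exceed a multiple of $\ln(Lp)$, they obtain lower bounds of order $Lp^2$ and $L^2ps+Lp^2$, respectively, and upper bounds that are larger by a factor $\ln(Lp)$. We show that this factor is necessary for skip connections, while for few linear neurons the correct factor is $\ln p$.

Yarotsky (2017, 2018) derives approximation lower bounds from the VC dimension and upper bounds from bit extraction. Shen et al. (2022) gain a logarithm of the width in the latter. Theorem 13 follows these arguments, and its new part is the matching lower bound.

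## 2 Preliminaries and Notation

We write $[M]=\{0,\dots,M-1\}$ and $\sigma(t)=\mathbf 1\{t\ge0\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

**Definition 2 (Heaviside-Linear Networks).** An architecture is a finite directed acyclic graph consisting of input nodes, a constant node with value $1$, and units. Every unit receives an edge from the constant node, so biases count as weights. Each unit applies either $\sigma$ or the identity to the weighted sum of its predecessors. One unit is the output, and it is a Heaviside unit unless stated otherwise. We denote by

- $W$ the number of edges, and by $V$ the number of edges that end in linear units;
- $U$ the number of Heaviside units;
- $L$ the largest number of units on a path, called the number of layers;
- $H$ the largest number of Heaviside units on a path.

The VC dimension is the largest size of a set of inputs on which every binary labeling is realized by some weight vector $\theta\in\mathbb R^W$.

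We will evaluate units on histories that need not be the true ones. The next definition makes this possible.

**Definition 3 (Test Schemes and Transcripts).** A test scheme consists of $U$ tests, partitioned into nonempty rounds $S_1,\dots,S_H$. Test $u$ is a function $t_u(\theta;x,\tau)\in\{0,1\}$ of $\theta\in\mathbb R^W$, an input $x$, and a vector $\tau\in\{0,1\}^U$. It depends on $\tau$ only through the coordinates in earlier rounds. The *transcript* $\tau_\theta(x)$ is the unique solution of
$$\tau_u=t_u(\theta;x,\tau)\quad\text{for all }u,$$
and one fixed coordinate of it is the output. A *query* is a triple $(x,\tau,u)$. For a finite set $Q$ of queries, $\Pi(Q)$ is the number of vectors $(t_u(\theta;x,\tau))_{(x,\tau,u)\in Q}$ obtained as $\theta$ varies.

A Heaviside-linear network is a test scheme whose tests are its Heaviside units. Here $t_u(\theta;x,\tau)$ is the value computed by $u$ when every Heaviside unit $v$ is forced to emit $\tau_v$. The round of $u$ is the largest number of Heaviside units on a path ending in $u$.

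We use the elementary inequalities
$$\sum_{j\le k}\binom Mj\le\Big(\frac{eM}{k}\Big)^k\quad(0<k\le M),\qquad \ln(1+t)\le1+\frac t4\quad(t\ge0),\tag{1}$$
and the fact that $t\mapsto t\ln(eM/t)$ increases on $(0,M]$. Besides Sard's theorem and Sauer's lemma, we need four published results.

**(F1)** For a smooth submanifold of $\mathbb R^n$ and almost every $c\in\mathbb R^n$, the function $\|a-c\|^2$ has only nondegenerate critical points on it (Milnor, 1963, Theorem 6.6).

**(F2)** Consider $n+k$ polynomial equations in $(a,y)\in\mathbb C^n\times\mathbb C^k$, where equation $i$ has degree at most $d_i$ in $a$ and at most $d_i'$ in $y$. The number of nonsingular solutions is at most the coefficient of $\zeta^n\omega^k$ in $\prod_i(d_i\zeta+d_i'\omega)$ (Morgan and Sommese, 1987).

**(F3)** Consider a family of subsets of a finite probability space with VC dimension at most $k$, where $k\ge1$. For $\mu$ independent samples, the expected largest difference between empirical frequency and probability is $O(\sqrt{k/\mu})$ (Vershynin, 2018, Theorem 8.3.23).

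**(F4)** For $M\ge n$ polynomials $P_i$ of degree at most $D$ on $\mathbb R^n$, the vector $(\sigma(P_i(a)))_i$ takes at most $2(2eMD/n)^n$ values (Anthony and Bartlett, 1999, Theorem 8.3).

## 3 Sharp Bounds on the VC Dimension

Weights of linear units can affect the tests in every round, whereas the weights of a Heaviside unit affect only its own test. Our main theorem counts the two kinds accordingly.

**Theorem 4 (VC Dimension of Heaviside-Linear Networks).** *For every architecture, with $K=VH+(W-V)$,*
$$\operatorname{VCdim}\;\lesssim\;K\ln\frac{eWU}{K}\;\le\;WH\ln\frac{eU}{H}\;\le\;WL\ln\frac{eW}{L}.$$
*Conversely, there is a constant $C$ such that for all $L\ge8$ and $W\ge CL$, some architecture with one input, at most $W$ edges and at most $L$ layers satisfies $\operatorname{VCdim}\gtrsim WL\ln(W/L)$.*

For $V=0$ the first bound is the classical $O(W\ln(eU))$, and in all cases it is at most $O(WU)$.

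In Section 3.1 we count the patterns that a network produces on fixed queries. In Section 3.2 we turn such counts into an upper bound and give the construction for the lower bound. Section 3.3 combines these results.

### 3.1 Sign Patterns of the Linear Subnetwork

A deep linear subnetwork has high degree in its weights, but it can be described by bilinear equations in auxiliary variables. The first lemma shows that only the number of auxiliary variables per weight matters.

**Lemma 5 (Bilinear Systems).** *For $a\in\mathbb R^n$, let $g(a)\in\mathbb R^N$ solve $g=A(a)g+b(a)$, where $A$ is strictly triangular and the entries of $A$ and $b$ are affine in $a$. Let $\ell_1,\dots,\ell_M$ be affine functions on $\mathbb R^N$. Then $(\sigma(\ell_i(g(a))))_{i\le M}$ takes at most*
$$\Big(60\big(1+\tfrac Nn\big)\big(1+\tfrac Mn\big)\Big)^n$$
*values.*

*Proof.* Choose one $a$ for each pattern, and set $P_i(a)=\ell_i(g(a))+\varepsilon_i$. For all small $\varepsilon_i>0$, the chosen points have distinct strict sign vectors $(\operatorname{sign}P_i)_i$. It suffices to count strict sign vectors.

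By Sard's theorem, we may choose $\varepsilon$ such that $0$ is a regular value of $(P_i)_{i\in I}$ for every index set $I$. Then $X_I=\{a:P_i(a)=0\text{ for }i\in I\}$ is a smooth manifold, which is empty if $|I|>n$. By (F1), choose $c$ such that $\|a-c\|^2$ has only nondegenerate critical points on every $X_I$.

Let $O$ be the nonempty set on which a given strict sign vector occurs. Let $a^*$ be a point of $\overline O$ nearest to $c$, and put $I=\{i:P_i(a^*)=0\}$. Near $a^*$, the functions $P_i$ with $i\in I$ are part of a coordinate system, and the other $P_i$ keep their signs. Hence $\overline O$ contains a neighborhood of $a^*$ in $X_I$, so $a^*$ is a critical point on $X_I$. The point $a^*$ determines the sign vector up to $2^{|I|}\le2^n$ choices.

To count the critical points on $X_I$, treat $g$ as a free variable and define
$$\mathcal L(a,g,\lambda,\nu)=\|a-c\|^2+\langle\lambda,\,g-A(a)g-b(a)\rangle+\sum_{i\in I}\nu_i\big(\ell_i(g)+\varepsilon_i\big).$$
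The constraints have independent differentials, since $\mathrm{Id}-A(a)$ is invertible and the $dP_i$, $i\in I$, are independent on $X_I$. Each critical point on $X_I$ therefore extends to a zero of $\nabla\mathcal L$. The Hessian of $\mathcal L$ there is the bordered Hessian of a nondegenerate constrained critical point, so it is invertible.

Group the variables as $a$ and $y=(g,\lambda,\nu)\in\mathbb R^k$, where $k=2N+|I|$. The $n$ equations $\nabla_a\mathcal L=0$ have degrees at most $(1,2)$, and the $k$ equations $\nabla_y\mathcal L=0$ have degrees at most $(1,1)$. By (F2), the number of critical points is at most the coefficient of $\zeta^n\omega^k$ in $(\zeta+2\omega)^n(\zeta+\omega)^k$. This is at most
$$2^n\binom{n+k}{n}\le\big(4e(1+N/n)\big)^n.$$
By (1), there are at most $(e(1+M/n))^n$ sets $I$ of size at most $n$. Multiplying the three factors and using $8e^2<60$ proves the claim. ∎

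For a network, the auxiliary variables are sums over paths through linear units. These sums do not depend on the input, so their number does not grow with the number of queries.

**Lemma 6 (Patterns of a Network).** *Let $S$ be a nonempty set of Heaviside units. Let $n$ be an integer that is at least the number of edges ending in a linear unit or in $S$. Every finite set $Q$ of queries with tests in $S$ satisfies*
$$\Pi(Q)\le\big(60(1+|S|)(1+|Q|/n)\big)^n.$$

*Proof.* Let $E$ be this set of edges. For $u\in S$ and an edge $\eta\in E$ ending in $v$, define
$$g_{u,\eta}=\begin{cases}\theta_\eta\,\mathbf 1\{v=u\},&v\in S,\\[2pt] \theta_\eta\sum_{\eta'\in E\text{ leaving }v}g_{u,\eta'},&v\text{ linear}.\end{cases}$$
The graph is acyclic, so this is a system as in Lemma 5 with $N=|S||E|\le|S|n$. Its parameters are $(\theta_\eta)_{\eta\in E}$, padded with dummy variables to length $n$.

For a query $(x,\tau,u)$, the input nodes, the constant node and the Heaviside units emit values that do not depend on $\theta$. The argument of $\sigma$ at $u$ is the sum of these values times $g_{u,\eta}$, over the edges $\eta\in E$ that leave such nodes. This is a fixed linear function of $g$, and Lemma 5 applies. ∎

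### 3.2 Upper and Lower Bounds

Suppose that two parameter vectors have the same transcripts on a random sample. On a typical input, one of them then predicts almost every test of the other correctly, provided it is given the true history. The true transcript is thus described by a few corrections. This observation gives the following bound.

**Theorem 7 (Sampling Bound).** *Consider a test scheme, a number $D\ge1$, and integers $1\le n_1,\dots,n_H\le W$ with $K=\sum_\ell n_\ell\ge W$. Suppose that*
$$\Pi(Q)\le\big(60D(1+|S|)(1+|Q|/n)\big)^n\tag{2}$$
*for all finite sets $Q$ of queries with tests in $S$, both when $S$ is arbitrary and $n=W$, and when $(S,n)=(S_\ell,n_\ell)$. Then*
$$\operatorname{VCdim}\lesssim K\ln\frac{eDWU}{K}.$$

*Proof.* Put $\rho=WU/K$ and $\delta=\rho^{-2}$. Since $W\le K\le WH\le WU$, we have $\rho\ge1$ and
$$W\ln(eU)\le K\ln(e\rho).\tag{3}$$
Let $X$ be a shattered set of size $m$, and let $\Theta$ contain one parameter vector for each of its $2^m$ labelings.

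*Step 1: choice of the sample.* For $\theta\in\Theta$, $\theta'\in\mathbb R^W$ and a test $u$, let
$$\Delta_u(\theta,\theta')=\{x\in X:\ t_u(\theta';x,\tau_\theta(x))\ne\tau_\theta(x)_u\}.$$
Fix $\theta$ and $u$, and let $\theta'$ vary. If these sets shatter $k$ points, then (2) with $S=\{u\}$ gives $2^k\le(120D(1+k/W))^W$. By (1), $k\lesssim DW$.

Let $R$ consist of $\mu$ independent uniform samples from $X$, and put
$$\epsilon_u(\theta)=\max\big\{|\Delta_u(\theta,\theta')|/m:\ \Delta_u(\theta,\theta')\cap R=\emptyset\big\}.$$
By (F3), there is $\mu\lesssim DW\rho^4$ such that $\mathbb E\,\epsilon_u(\theta)\le\delta/4$ for all $\theta$ and $u$. Call $\theta$ *good* if $\sum_u\epsilon_u(\theta)\le\delta U/2$. By Markov's inequality, each $\theta$ is good with probability at least $1/2$. We fix $R$ such that at least $2^{m-1}$ elements of $\Theta$ are good.

*Step 2: transcripts on the sample.* Partition $\Theta$ according to $(\tau_\theta(x))_{x\in R}$, and let $N_1$ be the number of classes. Once the first $\ell-1$ rounds are fixed on $R$, round $\ell$ is a pattern on at most $\mu|S_\ell|$ fixed queries. We apply (2) to each round, and then Jensen's inequality with weights $n_\ell/K$. Since $\sum_\ell n_\ell|S_\ell|\le WU$ and $\mu U/K\lesssim D\rho^5$,
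$$\begin{aligned}\ln N_1&\le\sum_\ell n_\ell\ln\Big(60D(1+|S_\ell|)\big(1+\mu|S_\ell|/n_\ell\big)\Big)\\&\le K\ln\Big(60D(1+\rho)\big(1+\mu U/K\big)\Big)\lesssim K\ln(eD\rho).\end{aligned}\tag{4}$$

*Step 3: lists of candidate transcripts.* Fix a class and a representative $\hat\theta$ of it. For a set $E$ of tests, define $\tau^E(x)$ round by round as the solution of
$$\tau_u=t_u(\hat\theta;x,\tau)\oplus\mathbf 1\{u\in E\},$$
where $\oplus$ is addition modulo $2$. Let $\Lambda(x)=\{\tau^E(x):|E|\le\delta U\}$. By (1) and $1+2\ln\rho\le2\rho$,
$$\ln|\Lambda(x)|\le\delta U\ln(e/\delta)\le2U/\rho=2K/W.$$

Let $\theta$ be a good member of the class, and put $E(x)=\{u:x\in\Delta_u(\theta,\hat\theta)\}$. Induction over the rounds gives $\tau_\theta(x)=\tau^{E(x)}(x)$. The transcripts of $\theta$ and $\hat\theta$ agree on $R$, so every $\Delta_u(\theta,\hat\theta)$ is disjoint from $R$. Therefore
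$$\sum_{x\in X}|E(x)|=\sum_u|\Delta_u(\theta,\hat\theta)|\le m\delta U/2.$$
It follows that $\tau_\theta(x)\in\Lambda(x)$ for at least $m/2$ points $x$.

*Step 4: all candidates at once.* Let $Q$ consist of all queries $(x,\tau,u)$ with $x\in X$ and $\tau\in\Lambda(x)$. This set depends only on the class, and $|Q|\le mUe^{2K/W}$. By (2), $\Pi(Q)\le N_2$, where
$$\ln N_2=W\ln(120DU^2)+2K+W\ln(1+m/W).\tag{5}$$

A candidate $\tau$ equals $\tau_\theta(x)$ exactly when $t_u(\theta;x,\tau)=\tau_u$ for all $u$. The pattern of $\theta$ on $Q$ therefore determines which points have their transcript in the list, and it determines the labels of those points. By Step 3, at most $2^{m/2}$ good members of a class share a pattern. Hence
$$2^{m-1}\le N_1N_2\,2^{m/2}.$$
We take logarithms and use (1), (3), (4) and (5). This gives
$$\frac{\ln2}{2}\,m\le\frac m4+O\big(K\ln(eD\rho)\big),$$
and the claim follows because $(\ln2)/2>1/4$. ∎

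For the lower bound we use the following operation, which we call a *digit step* in base $b$. Given $z\in[0,1)$ with leading digit $\xi=\lfloor bz\rfloor$, one layer copies $z$ and computes $h_j=\sigma(bz-j)$ for $1\le j<b$. Every function $T\colon[b]\to\mathbb R$ is then available as an affine expression,
$$T(\xi)=T(0)+\sum_{j=1}^{b-1}\big(T(j)-T(j-1)\big)h_j.\tag{6}$$
In particular, a linear unit in the next layer can compute $bz-\xi+T(\xi)$. A digit step takes two layers and $O(b)$ edges. Bits are carried from layer to layer by $h\mapsto\sigma(h-1)$.

**Lemma 8 (Storage in Digits).** *Let $n,r,s\ge1$ be integers and $b=(r+1)2^r$. There is an architecture with one input, $4n+3$ hidden layers and*
$$\operatorname{VCdim}\ge s(sb-1)n^2r.$$
*Each hidden layer has at most $s(b+2)$ Heaviside units and $s$ linear units, and the last has no linear unit. Apart from biases, edges join consecutive layers. For $s=1$ there are $O(nb)$ edges.*

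*Proof.* Put $B=sb$, and consider the distinct points
$$x=\kappa+iB^{-t}+B^{-n}j2^rb^{-k},$$
where $\kappa\in[s]$, $1\le i<B$, $1\le t,k\le n$ and $1\le j\le r$. Given labels $y(\kappa,t,i,k,j)$, define
$$Z_{\kappa,t,i,k}=\sum_{j=1}^r2^{j-1}y(\kappa,t,i,k,j),\qquad T_{\kappa,t}(i)=B^{t-n}\sum_{k=1}^nZ_{\kappa,t,i,k}\,b^{-k},$$
and $T_{\kappa,t}(0)=0$.

The first layer copies $x$ and computes $\sigma(x-1),\dots,\sigma(x-s+1)$. These bits encode $\kappa$ and are carried along. The second layer sets $s$ linear registers $z_\lambda$, $\lambda\in[s]$, to $x-\kappa$.

Next come $n$ digit steps in base $B$. Step $t'$ reads the leading digit $\xi$ of $z_0$ and replaces every $z_\lambda$ by $Bz_\lambda-\xi+T_{\lambda,t'}(\xi)$. The digit is $i$ in step $t$ and zero in the other steps, and at the end
$$z_\lambda=\sum_{k'=1}^n\big(Z_{\lambda,t,i,k'}+j2^r\mathbf 1\{k'=k\}\big)b^{-k'}.$$
No carry occurs, because each coefficient is at most $b-1$.

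Each register now undergoes $n$ digit steps in base $b$ with $T=0$. Write a digit as $\xi=j'2^r+Z$ with $Z\in[2^r]$. Let $\phi(\xi)$ be the binary digit of $Z$ with place value $2^{j'-1}$ if $j'\ge1$, and zero if $j'=0$. By (6), a Heaviside unit can update a bit $v_\lambda$, initially zero, to $\sigma(v_\lambda+\phi(\xi)-1)$. After these steps, $v_\lambda=y(\lambda,t,i,k,j)$.

The last hidden layer computes $\sigma(v_\lambda+\mathbf 1\{\kappa=\lambda\}-2)$ for every $\lambda$, and the output is their disjunction. This realizes the labeling. Each layer uses fewer than $sb$ Heaviside units for digits and at most $2s$ for carried bits. For $s=1$, each step has $O(b)$ edges. ∎

### 3.3 Proof of Theorem 4

*Proof.* Let $n_\ell$ be $V$ plus the number of edges ending in $S_\ell$. Then $1\le n_\ell\le W$ and $\sum_\ell n_\ell=K\ge W$. Lemma 6 gives (2) with $D=1$, so Theorem 7 yields the first inequality. The other two follow by monotonicity from $K\le WH\le WU$, $U\le W$ and $H\le L\le W$.

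For the converse, apply Lemma 8 with $s=1$ and $n=\lfloor(L-4)/4\rfloor$. Take the largest $r$ for which the $O(nb)$ bound on the number of edges is at most $W$. For large $C$ such an $r$ exists, with $b\asymp W/L$ and $r\asymp\ln(W/L)$. The VC dimension is at least $(b-1)n^2r\gtrsim WL\ln(W/L)$. ∎

Lemma 6 does not carry over to ReLU networks, because their path sums depend on the activation pattern of each input. Theorem 7 still applies if we pay for the degree.

**Corollary 9 (Partially Trained ReLU Networks).** *Consider a ReLU network with a Heaviside output, $U$ units and $L$ layers. Suppose that $W\ge1$ weights are trainable, the others are fixed, and every path contains at most $D$ trainable edges, counting biases. Then*
$$\operatorname{VCdim}\lesssim WL\ln(eDU/L).$$

*Proof.* Take the units as tests and the layers as rounds. Define $t_u(\theta;x,\tau)$ by replacing each ReLU $v$ with multiplication by $\tau_v$ and applying $\sigma$ to the weighted sum at $u$. This sum is a polynomial of degree at most $D$ in $\theta$. By (F4), or trivially if $|Q|<W$, inequality (2) holds with $n_\ell=W$. Apply Theorem 7 with $K=WL$. ∎

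Taking $D=L$ recovers the bound $O(WL\ln(eU))$ of Bartlett et al. (2019). If only the biases or only one layer are trained, then $D=1$ and the bound becomes $O(WL\ln(eU/L))$.

## 4 Layered Networks and Approximation

We now turn to the two architectures studied by Kong et al. (2025).

**Definition 10 (Layered Classes).** Let $1\le d,s\le p$. Both classes have $d$ inputs, $L$ fully connected hidden layers with $p$ Heaviside units each, and a Heaviside output. In $\mathrm{Skip}(L,p,s)$, up to $s$ units of each hidden layer after the first also receive the inputs. In $\mathrm{Lin}(L,p,s)$, each hidden layer except the last has $s$ additional linear units.

Without linear units, the digits of a weight cannot be passed on. Information can instead be stored in the position of the unit at which a comparison succeeds. There are of order $Lp$ positions, which gives of order $\ln(Lp)$ bits per weight.

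**Lemma 11 (Storage in Permutations).** *There is a constant $C$ such that, if $L,p\ge C$, $p\ge C\ln L$ and $L\ln(s+1)\ge C\ln p$, then*
$$\operatorname{VCdim}\mathrm{Skip}(L,p,s)\gtrsim Lp^2\ln(Lp).$$

*Proof.* We use only one input. Let $P$ and $n$ be the largest powers of two not exceeding $p/8$ and $L/2$, respectively, and write $N=nP=2^r$. For large $C$ we have $3r\le P$. Encode each triple $(i,t,j)\in[P]\times[N]\times[r]$ as an integer $x$ of at most $3r$ bits by concatenation.

Put $k=\lfloor\log_2(\min\{s,P\}+1)\rfloor$. With $2^k-1$ skip-connected units, one layer compares $x$, minus its known leading bits, with the thresholds for the next $k$ bits. By (6), a second layer computes these bits. Thus $2\lceil3r/k\rceil$ layers recover all bits of $x$, and one more layer produces one-hot codes of $i$ and $j$. Since
$$r/k\lesssim\ln L+\frac{\ln p}{\ln(s+1)},$$
this takes at most $L/2-1$ layers for large $C$. The two one-hot codes and the bits of $t$ are carried along.

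Let $\pi_0,\dots,\pi_{P-1}$ be arbitrary permutations of $[N]$. For each $v\in[N]$, with $j$-th bit $v_j$, use the two units
$$\alpha_v=\sigma\big(t-\pi_i^{-1}(v)\big),\qquad\alpha'_v=\sigma\big(t-\pi_i^{-1}(v)-v_j\big).$$
Their arguments are linear in the carried bits, and $\alpha_v-\alpha_v'=v_j\mathbf 1\{\pi_i(t)=v\}$. We place $P$ pairs in each of $n$ layers and accumulate the sum of the differences in one further bit. The width is at most $4P\le p$, and the output is the $j$-th bit of $\pi_i(t)$.

On $m=PNr$ points we obtain $(N!)^P\ge N^{NP/2}=2^{m/2}$ labelings. By Sauer's lemma and (1), a class of VC dimension at most $m/10$ has at most $(10e)^{m/10}<2^{m/2}$ labelings. Hence the VC dimension exceeds $m/10\asymp Lp^2\ln(Lp)$. ∎

**Theorem 12 (VC Dimension of Layered Networks).** *Under the assumptions of Lemma 11,*
$$\operatorname{VCdim}\mathrm{Skip}(L,p,s)\asymp Lp^2\ln(Lp).$$
*Whenever $L$ and $p$ exceed an absolute constant,*
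$$L^2ps\ln\frac{ep}{s}+Lp^2\ln p\;\lesssim\;\operatorname{VCdim}\mathrm{Lin}(L,p,s)\;\lesssim\;(L^2ps+Lp^2)\ln p.$$
*The two sides have the same order if $Ls\le p$, or if $s\le p^{1-\gamma}$ for a fixed $\gamma>0$.*

*Proof.* Both classes have $W\asymp Lp^2$, $U=Lp+1$ and $H=L+1$. For $\mathrm{Skip}$ we have $V=0$, and the claim follows from Theorem 4 and Lemma 11.

For $\mathrm{Lin}$ we have $V\asymp Lps$. Hence $K\asymp L^2ps+Lp^2$ and $WU/K\lesssim p^2$, so Theorem 4 gives the upper bound.

For the lower bound, apply Lemma 8 with $s'=\min\{s,\lfloor p/6\rfloor\}$ registers, $n=\lfloor(L-3)/4\rfloor$, and the largest $r$ such that $s'(b+2)\le p$. Surplus layers copy bits. Since $s'\asymp s$, $s'b\asymp p$ and $r\asymp\ln(ep/s)$, this gives the first term. If $L>p^2$, the first term dominates the second. If $L\le p^2$, we let one linear unit per layer carry a scalar input. This simulates $\mathrm{Skip}(L,p,p)$, and Lemma 11 gives the second term. ∎

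Finally, we consider approximation. For $0<\beta\le1$, let $\mathcal F_\beta$ be the class of functions $f\colon[0,1]^d\to[-1,1]$ with $|f(x)-f(x')|\le\|x-x'\|_\infty^\beta$. Define
$$\mathcal E(W,L)=\inf\ \sup_{f\in\mathcal F_\beta}\ \inf_\theta\|f-f_\theta\|_\infty,$$
where the outer infimum ranges over Heaviside-linear architectures with a linear output unit, at most $W$ edges and at most $L$ layers.

**Theorem 13 (Optimal Hölder Approximation).** *There is $C=C(d)$ such that, for $L\ge C$ and $W\ge CL$,*
$$\mathcal E(W,L)\asymp\big(WL\ln(W/L)\big)^{-\beta/d},$$
*with constants that depend only on $d$ and $\beta$.*

*Proof.* For the lower bound, divide the cube into $G^d$ equal cubes with centers $x_c$. For every choice of signs, the function
$$\frac12\sum_c\pm\Big(\frac1{2G}-\|x-x_c\|_\infty\Big)_+^\beta$$
belongs to $\mathcal F_\beta$. An architecture with error below $\frac12(2G)^{-\beta}$ therefore shatters the centers once its output unit is made a Heaviside unit. Choose the smallest $G$ for which $G^d$ exceeds the bound of Theorem 4.

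For the upper bound, let $n=\lfloor L/C'\rfloor$ and $A=\lfloor W/C'\rfloor$ for a large $C'=C'(d)$. Let $r$ be maximal with $n9^r\le A$, put $b=3^r$, and let $G$ be maximal with $2(G+1)^d\le Anr$. For large $C$ these are positive integers, and
$$nrb\le A,\qquad Anr\le n^2b^5,\qquad G^d\asymp WL\ln(W/L).$$

For $c\in[G+1]^d$, define
$$F(c)=\lfloor G^\beta f(c/G)\rfloor,\qquad\iota(c)=c_1+2\sum_{k=2}^dc_k(G+1)^{k-1}.$$
Then $|f(x)-G^{-\beta}F(\lfloor Gx\rfloor)|\le2G^{-\beta}$. Neighbors in the first coordinate have values of $F$ that differ by at most $1$, and any two values differ by at most $G$. The index $\iota$ leaves $G+1$ unused positions between consecutive rows. Hence there is an integer sequence $F_0,\dots,F_{Anr}$ with increments in $\{-1,0,1\}$ and $F_{\iota(c)}=F(c)$. For $a\in[A]$, let $z_a\in[0,1)$ have the ternary digits $1+F_{anr+\nu}-F_{anr+\nu-1}$, $1\le\nu\le nr$.

The network proceeds in three stages.

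1. It computes $c=\lfloor Gx\rfloor$ and writes $\iota(c)=anr+o$ with $o\in[nr]$. Each integer part takes $O(n)$ digit steps in base $b$, because all numbers involved are at most $n^2b^5$.
2. From the units $\sigma(a-1),\dots,\sigma(a-A+1)$ it obtains $z_a$ and $F_{anr}$ as in (6). This takes $O(A)$ edges.
3. With $n$ digit steps on $z_a$ and $O(nrb)$ edges, it obtains the increments $\Delta_1,\dots,\Delta_{nr}$ of block $a$. With $\gamma_\nu=\sigma(o-\nu)$, it outputs
$$G^{-\beta}\Big(F_{anr}+\sum_{\nu=1}^{nr}\big[\sigma(\gamma_\nu+\Delta_\nu-2)-\sigma(\gamma_\nu-\Delta_\nu-2)\big]\Big).$$

Each bracket equals $\gamma_\nu\Delta_\nu$, so the output is $G^{-\beta}F(c)$. The architecture does not depend on $f$, and it has $O(A)$ edges and $O(n)$ layers. These are at most $W$ and $L$ for large $C'$. ∎

## 5 Conclusion

We have shown that networks of Heaviside and linear units with $W$ weights and $L$ layers have maximal VC dimension $\Theta(WL\ln(W/L))$. Bit extraction is therefore optimal in this model, both for shattering and for the approximation of Hölder functions. The additional logarithm in earlier bounds came from counting every layer on every input and from the degree of the shared linear subnetwork.

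Two cases are not settled here. For layered networks with $s=p^{1-o(1)}$ linear units per layer, the bounds in Theorem 12 can differ by a factor of up to $\ln p$. For fully trainable ReLU networks, the gap between $\ln(W/L)$ and $\ln W$ remains. Corollary 9 restricts how a larger ReLU lower bound could arise: the weights that vary with the labeling would have to occur along a single path more often than any fixed power of $W/L$.
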